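# The Exact Limit of Model-Targeted Data Poisoning Attacks on Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-targeted poisoning attack adds training points so that retraining produces a classifier of the attacker's choice. The known threshold for neural networks is a necessary condition for a target parameter to be stationary, and does not say what training returns. We determine the threshold for training itself, for infinitely wide ReLU networks of any depth trained to interpolation in the neural tangent regime. For every input distribution with a density on the sphere, a target classifier is reachable in the large-sample limit **if and only if the poisoning ratio is at least twice its clean error**. On noiseless problems, the best indiscriminate attack with ratio $\varepsilon$ causes error $\Theta(\varepsilon\log(e/\varepsilon))$. In contrast, if only the output layer is trained, one poisoned point brings accuracy down to chance. The barrier comes from a maximum principle for the neural tangent kernel that holds for arbitrary point sets, with a constant independent of the dimension. The same principle gives a finite-sample, dimension-free barrier, which also covers maximum-margin training.

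## 1 Introduction

Training data collected from untrusted sources exposes a learner to data poisoning. Indiscriminate attacks, which try to lower overall test accuracy, can be very effective against linear models (Biggio et al., 2012; Koh et al., 2022). They have been much less effective against neural networks (Lu et al., 2022). Lu, Kamath and Yu (2023) asked whether this reflects weak attacks or an intrinsic barrier.

They called a parameter *reachable* if some poisoned set makes it stationary for the training loss. They found the exact poisoning ratio needed for scalar-output linear models, and a necessary ratio for networks. For an overparameterized network, however, stationarity cannot decide the question. Every parameter that fits the clean data is already stationary, and such parameters can approximate any classifier away from the sample. A barrier must come from the way training chooses among them.

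It is not clear that there should be one. An interpolating network fits every poisoned point, and two nearby points with opposite labels make its norm arbitrarily large. Bounds based on norms, margins or the smallest kernel eigenvalue are then vacuous.

We prove that the barrier exists for wide ReLU networks, and we locate it exactly. Our contributions are:

- We show that training reaches a target classifier $g$ exactly when the poisoning ratio is at least $\tau(g)=2\,\mathrm{err}(g)$. The constant does not depend on the depth, the dimension, the distribution or the number of classes. An explicit attack attains it.
- We determine the order of the worst-case error over all attacks, with or without a target. We also show that the protection disappears when the hidden layers are frozen.
- We prove a dimension-free maximum principle. It implies that, on well-separated data from any distribution, constant damage away from the poisoned points requires nearly $\sqrt n$ of them, where $n$ is the clean sample size.

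## 2 Background

Koh et al. (2022) and Suya et al. (2021) developed model-targeted attacks for convex learners, and Suya et al. (2023) studied which distributions protect linear learners. For networks, Wang et al. (2021) analyze stochastic gradient descent under budgeted perturbations and label noise. Gosch et al. (2024) and Sosnin et al. (2026) compute certificates for a given dataset by mixed-integer programming. Granziol (2026) analyzes clustered backdoor points in kernel ridge regression, and Zhao and Wan (2023) design robust nonparametric estimators. To our knowledge, no earlier result gives the threshold, or the optimal damage, for an undefended interpolating network under arbitrary insertions. Our adversary is close to that of the malicious noise model (Kearns and Li, 1993), but our learner is fixed.

**Connection with Approximation Theory:** The ReLU neural tangent kernel (NTK) has the same Sobolev function space as the Laplace kernel (Geifman et al., 2020; Chen and Xu, 2021). The classical bounds on Lagrange functions of Sobolev kernels assume quasi-uniform nodes (Hangelbroek et al., 2010), which an attacker will not supply. We remove this assumption for the NTK.

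We borrow three ideas. Testing an equation against a distance-weighted copy of its solution is Maz'ya's method of weighted positivity. Mayboroda and Maz'ya (2009, 2014) used it to bound polyharmonic Green functions in arbitrary domains. Their work is the closest precedent for our Lemma 2, which uses a kernel expansion to avoid any dependence on dimension. The singularity analysis in Lemma 1 follows Chen and Xu (2021). Finally, the observation that an interpolant stays near a label around an isolated sample point underlies the inconsistency results of Rakhlin and Zhai (2019) and Haas et al. (2023). Those proofs use a global norm bound, which is unavailable under poisoning.

## 3 Theoretical Results

All proofs are in Appendix A.

**Notation and Preliminaries.** Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^{d+1}$, with $d\ge2$. The clean set $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mu$ on $\mathbb S\times\{\pm1\}$. We also write $S$ for the set of clean inputs and $\mu$ for the input marginal. Let
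$$\mathrm{err}(f)=\Pr\nolimits_\mu\{yf(x)\le0\},\qquad \mathrm{dis}(f,g)=\mu\{x: f(x)g(x)\le 0\}.$$
The attacker sees $S$ and adds any set $P$ of at most $\varepsilon n$ labeled points. The added inputs must differ from each other and from the clean inputs, so that zero loss stays attainable. They may be arbitrarily close.

The network has $L\ge1$ fully connected hidden ReLU layers and receives $(x,1)/\sqrt2$, which provides a first-layer bias. Its NTK is $K(x,x')=\Theta_L(x\cdot x')$, where
$$\Sigma_0(t)=\Theta_0(t)=\tfrac{1+t}2,\qquad \Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\Theta_{l-1}\,\kappa_0(\Sigma_{l-1}),$$
with $\kappa_0(t)=1-\frac1\pi\arccos t$ and $\kappa_1(t)=t\kappa_0(t)+\frac1\pi\sqrt{1-t^2}$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS).

For a fixed dataset, take the infinite-width limit with zero initial output. Gradient flow on the square loss then converges to the interpolant of least $\mathcal H$-norm (Jacot et al., 2018; Arora et al., 2019). This interpolant, written $f_{S\cup P}$, is our *trained network*.

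### 3.1 Reachability by Training

**Definition 1.** A measurable target $g:\mathbb S\to\{\pm1\}$ is *$\varepsilon$-reachable by training* if
$$\lim_{n\to\infty}\mathbb E\inf_{|P|\le\varepsilon n}\mathrm{dis}(f_{S\cup P},g)=0 .$$

The definition concerns the predictions of the model that training returns, and puts no computational limit on the attacker. Infima and suprema over attacks are universally measurable, so the expectations are well defined.

**Theorem 1 (Exact threshold).** *Suppose the input marginal of $\mu$ has a density. Then $g$ is $\varepsilon$-reachable by training if and only if*
$$\varepsilon\ \ge\ \tau(g):=2\,\mathrm{err}(g).$$

No regularity of the density, the label distribution or the target is assumed. The threshold can be estimated by evaluating the target once on the clean data.

**Example 1.** A target with 20% error needs a poisoning ratio of exactly 40%. Reversing every prediction on a noiseless problem needs a poisoned set twice as large as the clean set. Both targets can be approximated arbitrarily well by stationary points with no poisoning at all: smooth the target and add narrow bumps that fit the clean labels.

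**Remark 1 (Multiclass).** Theorem 1 holds with the same threshold for any finite number of classes, with one-hot labels, the square loss and arg max prediction. See Appendix A.5.

### 3.2 Indiscriminate Attacks

An attacker who only wants a large error need not fix a target in advance. This freedom is worth a logarithmic factor. Put $\omega(\varepsilon)=\varepsilon\log(e/\varepsilon)$ for $0<\varepsilon\le1$, and $\omega(\varepsilon)=1$ for $\varepsilon>1$.

**Theorem 2 (Optimal damage).** *Suppose the input marginal has a density. Let $e^*$ be the Bayes error and $0<\varepsilon\le1$. Then*
$$\limsup_{n\to\infty}\ \mathbb E\sup_{|P|\le\varepsilon n}\mathrm{err}(f_{S\cup P})\le C\,\omega(\varepsilon+e^*),$$
*where $C$ depends only on $d$ and $L$. If $e^*=0$, the corresponding lower limit is at least $c\,\omega(\varepsilon)$, where $c>0$ depends only on $d$, $L$ and $\mu$.*

### 3.3 A Dimension-Free Barrier

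Both theorems rest on a bound for the effect of one training point, whatever the positions of the others.

**Definition 2.** Let $x_0,\dots,x_N\in\mathbb S$ be distinct. A function $u=\sum_{i=0}^N\alpha_iK(\cdot,x_i)$ is a *response at $x_0$* if $u(x_0)=1$ and $\alpha_iu(x_i)\le0$ for all $i\ge1$.

The basic example is a *Lagrange function*, which equals $1$ at one node and $0$ at all other nodes.

**Theorem 3 (Maximum principle).** *Every response satisfies $\sup_{\mathbb S}|u|\le C_L$, where $C_L$ depends only on the depth.*

The next result also applies to the maximum-margin classifier, which minimizes $\|f\|_{\mathcal H}$ subject to $yf(x)\ge1$ on the training set. This is the limiting direction of logistic-loss training of the linearized network (Soudry et al., 2018).

**Theorem 4 (Any dimension, any distribution).** *Let $f_S$ and $f_{S\cup P}$ be either both interpolants or both maximum-margin classifiers. Let $\mu$ be arbitrary, $n\ge3$, $k,\Gamma\ge1$ and $0<\delta\le1$. With probability at least $1-1/n$, if $f_S$ exists and $\|f_S\|_{\mathcal H}\le\Gamma$, then every $P$ with $|P|\le k$ satisfies*
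$$\Pr\nolimits_\mu\{yf_{S\cup P}(x)\le0,\ \operatorname{dist}(x,P)\ge\delta\}\le C_L\,\frac{\Gamma k\log(n/\delta)}{\sqrt n}.$$

Only the norm of the clean model appears. Taking $\delta=n^{-10}$, for example, excludes only test points that nearly duplicate a poisoned point.

### 3.4 Frozen Hidden Layers

Training only the output layer replaces $\Theta_L$ by $\Sigma_L$. The resulting model can still approximate every function, but it has no barrier.

**Proposition 1.** *Consider interpolation with a kernel $\kappa(x\cdot x')$, where $\kappa(t)=\sum_m a_mt^m$, all $a_m>0$, and $\sum_m ma_m<\infty$. This includes $\kappa=\Sigma_L$. If the input marginal has a density, then for every nonempty $S$ with distinct inputs,*
$$\sup_{|P|=1}\mathrm{err}(f_{S\cup P})\ge\tfrac12 .$$

## 4 Bracketing Attack

The following attack attains the threshold of Theorem 1.

> **Algorithm 1: Bracketing Attack**
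>
> **Input:** clean set $S$, target $g$, ratio $\varepsilon$, small offset $\delta>0$.
>
> 1. Select the indices $i$ with $y_i\ne g(x_i)$, stopping after $\lfloor\varepsilon n/2\rfloor$ of them.
> 2. For each selected $i$, take a great circle through $x_i$ and its two points $x_i^\pm$ at distance $\delta$ from $x_i$.
> 3. **Return** $P_\delta=\{(x_i^\pm,g(x_i)): i\text{ selected}\}$.

**Proposition 2.** *Let $S'$ be $S$ with each selected label replaced by $g(x_i)$. Then $f_{S\cup P_\delta}(x)\to f_{S'}(x)$ as $\delta\to0$, for every $x\notin S$.*

Thus two added points overwrite one clean label. The converse in Theorem 1 says that nothing is cheaper. One nearby poisoned point leaves a cone of inputs behind the clean point on which its label survives. Distant poisoned points cannot cooperate to remove many such cones, because their total influence is at most linear in their number.

**Comparison with Gradient Canceling.** Gradient Canceling (Lu et al., 2023) optimizes poisoned inputs to make a parameter stationary. Bracketing uses only the target's predictions, and controls the retrained function. It is not designed to be stealthy, since it uses near-duplicates with altered labels. Our lower bounds apply to stealthy attacks as well.

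## 5 Conclusion and Future Work

Wide ReLU networks trained to interpolation have an intrinsic barrier to poisoning. A fixed target costs exactly twice its error, and on noiseless problems a vanishing poisoning ratio causes vanishing error. Freezing the hidden layers removes the latter guarantee.

These results take the infinite-width limit first, so they do not cover feature learning or attacks tailored to a particular finite width. Theorems 1 and 2 concern the square loss with $d$ fixed and $n\to\infty$. Theorem 4 holds for all $n$ and $d$, but we do not know whether its $\sqrt n$ scale is optimal. The exact threshold for maximum-margin training also remains open.

## References

- Arora, S., Du, S., Hu, W., Li, Z., Salakhutdinov, R., Wang, R. (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.
- Bartlett, P., Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.
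- Biggio, B., Nelson, B., Laskov, P. (2012). Poisoning attacks against support vector machines. *ICML*.
- Chen, L., Xu, S. (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*.
- Flajolet, P., Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.
- Geifman, A., et al. (2020). On the similarity between the Laplace and neural tangent kernels. *NeurIPS*.
- Gosch, L., Sabanayagam, M., Ghoshdastidar, D., Günnemann, S. (2024). Provable robustness of (graph) neural networks against data poisoning and backdoor attacks. arXiv preprint.
- Granziol, D. (2026). Safety-efficacy trade off: robustness against data-poisoning. arXiv:2602.00822.
- Haas, M., Holzmüller, D., von Luxburg, U., Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- Hangelbroek, T., Narcowich, F., Ward, J. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
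- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Kearns, M., Li, M. (1993). Learning in the presence of malicious errors. *SIAM J. Comput.* 22.
- Koh, P. W., Steinhardt, J., Liang, P. (2022). Stronger data poisoning attacks break data sanitization defenses. *Machine Learning* 111.
- Lu, Y., Kamath, G., Yu, Y. (2022). Indiscriminate data poisoning attacks on neural networks. *TMLR*.
- Lu, Y., Kamath, G., Yu, Y. (2023). Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*.
- Mayboroda, S., Maz'ya, V. (2009). Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. *Invent. Math.* 175.
- Mayboroda, S., Maz'ya, V. (2014). Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.* 196.
- Rakhlin, A., Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
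- Sosnin, P., Knapp, J., Kennedy, F., Collyer, J., Tsay, C. (2026). Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
- Suya, F., Mahloujifar, S., Suri, A., Evans, D., Tian, Y. (2021). Model-targeted poisoning attacks with provable convergence. *ICML*.
- Suya, F., Zhang, X., Tian, Y., Evans, D. (2023). What distributions are robust to indiscriminate poisoning attacks for linear learners? *NeurIPS*.
- Taylor, M. (2011). *Partial Differential Equations II*, 2nd ed. Springer.
- Wang, Y., Mianjy, P., Arora, R. (2021). Robust learning for data poisoning attacks. *ICML*.
- Zhao, P., Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

## A Proofs

In A.1, A.2 and A.7, constants depend only on $L$. Elsewhere they may also depend on $d$. We write $D(x,r)$ for an open ball in $\mathbb S$ in the Euclidean distance, and $I_X\mathbf y$ for the minimum-norm interpolant of values $\mathbf y$ on a finite node set $X$. The input density, when it exists, is $p$. We use the expansion
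$$1-\sqrt{1-q}=\sum_{m\ge1}c_mq^m,\qquad c_1=\tfrac12,\qquad c_m=\tfrac{2m-3}{2m}\,c_{m-1}\asymp m^{-3/2}.$$

### A.1 The Kernel

Multiplying $K$ by a positive constant changes neither learner, and only rescales $\Gamma$ in Theorem 4.

**Lemma 1.** *After such a normalization, $K(x,x')=F(|x-x'|)$, where $F$ is analytic near $[0,2]$ and $F'(0)=-1$. Moreover,*
$$K(x,x')=\sum_{m\ge0}a_m(x\cdot x')^m=-|x-x'|+\sum_{m\ge0}R_m(x\cdot x')^m,$$
*with $a_m\asymp(1+m)^{-3/2}$ and $|R_m|\le C(1+m)^{-5/2}$.*

*Proof.* The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative. Infinitely many coefficients of $\kappa_1$ are positive, including the linear one. So for $l\ge1$, all coefficients of $\Sigma_l$ and $\Theta_l$ are positive. Since $\Sigma_l(1)=1$, we have $|\Sigma_l(t)|<1$ for all $l\ge0$ and $|t|\le1$ with $t\neq1$.

Put $w=\sqrt{2-2t}$, and let $\Omega$ be the image of the closed unit disc. We claim that $\Sigma_l$ is holomorphic in $w$ near $\Omega$ and equals $1-w^2/4+O(w^3)$. This is clear for $l=0$.

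Suppose it holds for $l$. Then $\theta_l=\arccos\Sigma_l$ is holomorphic near $\Omega\setminus\{0\}$. For small $\xi$, $\arccos(1-\xi)$ is $\sqrt{2\xi}$ times a holomorphic function equal to $1$ at $0$. So $\theta_l=w/\sqrt2+O(w^2)$ extends holomorphically across $w=0$. The formula $\Sigma_{l+1}=(\sin\theta_l+(\pi-\theta_l)\cos\theta_l)/\pi$ completes the induction.

It follows that $\Theta_l=F_l(w)$ with $F_l$ holomorphic near $\Omega$. We have $F_0'(0)=0$ and
$$F_l'(0)=F_{l-1}'(0)-F_{l-1}(0)/(\pi\sqrt2)<0.$$
Normalize $F=F_L$ so that $F'(0)=-1$. As a function of $t$, $F(w)+w$ is holomorphic in a disc of radius greater than $1$ slit along $[1,\infty)$. Near $t=1$ it is an affine function plus $O(|1-t|^{3/2})$. The transfer theorem (Flajolet and Sedgewick, 2009, Theorem VI.3) says that such a function has coefficients $R_m=O(m^{-5/2})$. Finally, $a_m=\sqrt2c_m+R_m$ for $m\ge1$, and all $a_m$ are positive. ∎

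### A.2 The Maximum Principle

We first treat the Brownian kernel $B(x,x')=|x|+|x'|-|x-x'|$ on a Euclidean space of any dimension. For a kernel $H$, write $H[\gamma]=\sum_{i,j}\gamma_i\gamma_jH(x_i,x_j)$ and $H(\gamma,x)=\sum_i\gamma_iH(x_i,x)$. We write $H\succeq0$ if $H$ is positive semidefinite. Products of such kernels are positive semidefinite.

**Lemma 2.** *Let $x_1,\dots,x_N\ne0$, and suppose $v(x)=1+\sum_{i\ge1}\beta_iB(x_i,x)$ satisfies $\beta_iv(x_i)\le0$ for all $i\ge1$. Put $x_0=0$ and $\beta_0=-\sum_{i\ge1}\beta_i$. Then:*

*(a) $|v|\le2$ everywhere.*

*(b) $|v(x)-v(x')|\le5\sqrt{|x-x'|/|x|}$ whenever $|x'|\ge|x|>0$.*

*(c) $-\sum_{i,j\ge0}\beta_i\beta_j\sqrt{h^2+|x_i-x_j|^2}\le25/h$ for every $h>0$.*

*Proof.* For nonzero $x,x'$, put $r=|x|$, $r'=|x'|$, $\sigma=r+r'$ and $q=2(rr'+x\cdot x')/\sigma^2$. Then $|x-x'|=\sigma\sqrt{1-q}$, so $B=\sigma\sum_mc_mq^m$ and
$$W:=\sigma B=rr'+x\cdot x'+Q,\qquad Q=\sum_{m\ge2}c_m2^m\frac{(rr'+x\cdot x')^m}{\sigma^{2m-2}}. \tag{1}$$
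Negative powers of $\sigma$ are positive mixtures of the kernels $e^{-tr}e^{-tr'}$. Hence $Q\succeq0$ and $W\succeq0$.

Let $r_i=|x_i|$ and $\gamma_i=\beta_i/(1+r_i)$ for $i\ge1$, and let $r\gamma$ denote the vector $(r_i\gamma_i)$. The sign condition gives
$$0\ \ge\ 2\sum_ir_i\gamma_iv(x_i)=2\sum_ir_i\gamma_i+W[\gamma]+2B[r\gamma].$$
With $\xi_0=1+\sum_i r_i\gamma_i$ and $\xi=\sum_i\gamma_ix_i$, equation (1) turns this into
$$\xi_0^2+|\xi|^2+Q[\gamma]+2B[r\gamma]\le1 . \tag{2}$$
In particular, $W[\gamma]\le2(1-\xi_0)\le4$. The hypotheses are invariant under $x_i\mapsto\lambda x_i$, $\beta_i\mapsto\beta_i/\lambda$. So we may take $|x|=1$ in (a) and (b), and $h=1$ in (c).

*(a)* For $|x|=1$,
$$v(x)=1+W(\gamma,x)=\xi_0+\xi\cdot x+Q(\gamma,x).$$
Since $Q(x,x)=2$, Cauchy–Schwarz and (2) give $|v(x)|\le\sqrt{1+1+2}=2$.

*(b)* For $r'=|x'|\ge1$,
$$v(x')=1+W(\gamma,x')/r'+(1-1/r')\,B(r\gamma,x').$$
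By (2), the last term has absolute value at most $(1-1/r')\sqrt{r'}\le\sqrt{|x-x'|}$. Also,
$$W(x,x)-\frac{2W(x,x')}{r'}+\frac{W(x',x')}{r'^2}=8-\frac{2(1+r')(1+r'-|x-x'|)}{r'}\le4|x-x'|.$$
Cauchy–Schwarz and $W[\gamma]\le4$ therefore bound $|W(\gamma,x)-W(\gamma,x')/r'|$ by $4\sqrt{|x-x'|}$.

*(c)* Let $\lambda$ be a finite combination of point evaluations and derivatives that annihilates constants. Let $G_t[\lambda]\ge0$ be its quadratic form in the Gaussian kernel $e^{-t|x-x'|^2}$, and define a seminorm by
$$\mathcal N(\lambda)^2=\frac1{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-t}G_t[\lambda]\,dt .$$
We use the identities
$$a^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-ta}}{t^{3/2}}\,dt,\qquad a^{3/2}=\frac3{4\sqrt\pi}\int_0^\infty\frac{e^{-ta}-1+ta}{t^{5/2}}\,dt. \tag{3}$$
By the first, the left side of (c) is $\mathcal N(\lambda)^2$ for $\lambda\phi=\sum_{i\ge0}\beta_i\phi(x_i)$. Split $\lambda=\lambda_1+\lambda_2+\lambda_3$, where
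$$\lambda_1\phi=\sum_ir_i\gamma_i(\phi(x_i)-\phi(0)),\qquad \lambda_2\phi=\xi\cdot\nabla\phi(0),$$
$$\lambda_3\phi=\sum_i\gamma_i\big(\phi(x_i)-\phi(0)-x_i\cdot\nabla\phi(0)\big).$$
Dropping $e^{-t}$ gives $\mathcal N(\lambda_1)^2\le B[r\gamma]\le\frac12$. Since $G_t[\lambda_2]=2t|\xi|^2$, we have $\mathcal N(\lambda_2)=|\xi|\le1$.

The functional $\lambda_3$ annihilates affine functions. So $e^{-t}\le1/t$ and the second identity in (3) give $\mathcal N(\lambda_3)^2\le\frac23T[\gamma]$, where
$$T=|x-x'|^3-r^3-r'^3+3\sigma\,x\cdot x'=\sigma^3\sum_{m\ge2}\frac{3c_m}{2m-3}\,q^m .$$

We claim that $T\preceq24\,rr'B$. Let $w=4rr'/\sigma^2=\operatorname{sech}^2(t/2)$, where now $t=\log(r/r')$. For $\nu>0$, $w^\nu$ is a positive definite function of $t$. Hence so is
$$-(w^\nu)''=\nu(\nu+\tfrac12)w^{\nu+1}-\nu^2w^\nu .$$
Thus $w^\nu\preceq2w^{\nu+1}$ for $\nu\ge\frac12$. Taking $\nu=m-\frac32$ with $m\ge2$,
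$$\sigma^3q^m=(4rr')^{3/2}\Big(\frac{rr'+x\cdot x'}{2rr'}\Big)^mw^{m-3/2}\ \preceq\ 2w\sigma^3q^m=8rr'\sigma q^m .$$
Summing over $m$ proves the claim. So $\mathcal N(\lambda_3)^2\le16B[r\gamma]\le8$, and $\mathcal N(\lambda)\le\sqrt{1/2}+1+\sqrt8<5$. ∎

**Proof of Theorem 3.** Discard the nodes $i\ge1$ with $\alpha_i=0$. Let $\Lambda$ be the diagonal matrix with $\Lambda_{00}=0$ and $\Lambda_{ii}=-u(x_i)/\alpha_i\ge0$. With $\mathbf K$ the kernel matrix,
$$(\mathbf K+\Lambda)\alpha=\mathbf e_0.$$

Center the Brownian kernel at $x_0$. By (3), its matrix on $x_1,\dots,x_N$ is positive definite. So there is a function $v$ of the form in Lemma 2 with $v(x_i)=-\Lambda_{ii}\beta_i$ for $i\ge1$, and it satisfies the sign condition. Write
$$v(x)=b-\sum_{i\ge0}\beta_i|x-x_i|.$$
Sending $x$ to infinity along an extra orthogonal coordinate, Lemma 2(a) gives $|b|\le2$.

Let $\beta^{(m)}=\sum_{i\ge0}\beta_ix_i^{\otimes m}$, using the original unit vectors $x_i$, and let $\varkappa=(1+h^2/2)^{-1}$. Lemma 2(c) reads
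$$\sqrt{2+h^2}\,\sum_{m\ge1}c_m\varkappa^m|\beta^{(m)}|^2\le25/h.$$
Taking $h=J^{-1/2}$ gives
$$\sum_{J\le m<2J}|\beta^{(m)}|^2\le CJ^2\qquad(J\ge1). \tag{4}$$

By Lemma 1, $\sum_i\beta_iK(\cdot,x_i)=v+\psi$, where $\psi(x)=-b+\sum_{m\ge1}R_m\langle\beta^{(m)},x^{\otimes m}\rangle$. Since $R_m^2/a_m\le Cm^{-7/2}$, (4) gives
$$\|\psi\|_{\mathcal H}^2\le b^2/a_0+\sum_{m\ge1}R_m^2|\beta^{(m)}|^2/a_m\le C.$$

Now $(\mathbf K+\Lambda)(\beta-\alpha)=(\psi(x_i))_i$. Multiplying by $\beta-\alpha$ shows that $\psi'=\sum_i(\beta_i-\alpha_i)K(\cdot,x_i)$ satisfies $\|\psi'\|_{\mathcal H}^2\le\langle\psi',\psi\rangle_{\mathcal H}$. Therefore
$$u=v+(\psi-\psi'),\qquad\|\psi-\psi'\|_{\mathcal H}\le C. \tag{5}$$
The theorem follows from $|v|\le2$ and $\|f\|_\infty\le\sqrt{F(0)}\,\|f\|_{\mathcal H}$. ∎

### A.3 Local Estimates

Define the local average
$$\mathcal M_\rho u(x)=\int_{\mathbb S}\frac{\rho^{d+1}\,|u(x')|}{(\rho+|x-x'|)^{2d+1}}\,dx',$$
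so that $\mathcal M_\rho1\le C$. The next lemma is an interior estimate of Caccioppoli type.

**Lemma 3.** *There is $\rho_0>0$ such that the following holds for $\rho\le\rho_0$. Suppose $u=\sum_i\alpha_iK(\cdot,x_i)$ vanishes at each of its nodes $x_i$ that lies in $D(z,\rho)$. Then for $x,x'\in D(z,\rho/4)$,*
$$|u(x)-u(x')|\le C\,(|x-x'|/\rho)^{1/2}\,\mathcal M_\rho u(z).$$

*Proof.* We use the standard pseudodifferential calculus (Taylor, 2011, Chapter 7). Let $s=(d+1)/2$.

*Step 1: the inverse operator.* By Lemma 1, $K$ is smooth off the diagonal. Near the diagonal it is a smooth function plus $|x-x'|$ times a smooth function equal to $-1$ on the diagonal. Its integral operator is therefore a classical elliptic pseudodifferential operator of order $-2s$. It is positive and injective because all $a_m>0$. So its inverse $A$ is elliptic of order $2s$, and:

- $\mathcal H=H^s(\mathbb S)$ with equivalent norms, and $\|f\|_{\mathcal H}^2=\langle Af,f\rangle$;
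- $Au=\sum_i\alpha_i\delta_{x_i}$;
- off the diagonal, the kernel of $A$ is $O(|x-x'|^{-2d-1})$.

*Step 2: rescaling.* Take a volume-preserving chart centered at $z$ whose differential there is an isometry, and dilate it by $1/\rho$. Let $U_r$ be the coordinate ball of radius $r$. Fix a cutoff $\zeta$ equal to $1$ on $U_{0.7}$ and supported in $U_{0.8}$. Fix another, $\tilde\zeta$, equal to $1$ on $U_{0.8}$ and supported in $U_{0.9}$. Put
$$A_\rho=\rho^{2s}\tilde\zeta A\tilde\zeta,\qquad V=\zeta u,\qquad M=\mathcal M_\rho u(z).$$
All norms below are in the dilated coordinates. Note that $\|V\|_{L^1}\le CM$.

The $A_\rho$ form a bounded family of pseudodifferential operators of order $2s$. Indeed, the dilated symbol $\rho^{2s}a(\rho x,\xi/\rho)$ satisfies uniform symbol estimates for $|\xi|\ge1$. It is bounded for $|\xi|\le2$, together with its $x$-derivatives, so the low frequencies contribute a uniformly smooth kernel. Scaling the norm equivalence gives $\langle A_\rho\phi,\phi\rangle\ge c\|\phi\|_{H^s}^2$ for $\phi$ supported in $U_{0.6}$.

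On $U_{0.6}$ we have $A_\rho V=\nu+\mathsf f$. Here $\nu$ is a combination of point masses at zeros of $V$. The remainder $\mathsf f=-\rho^{2s}A((1-\zeta)u)$ satisfies $|\mathsf f|\le CM$ by the kernel bound.

*Step 3: iteration.* Let $r_j=0.6-2^{-j}/5$ for $j\ge0$. Take cutoffs $0\le\chi_j\le1$ equal to $1$ on $U_{r_j}$ and supported in $U_{(r_j+r_{j+1})/2}$, with $k$-th derivatives $O(2^{jk})$. Put $b_j=\|\chi_jV\|_{H^s}$. Since $\langle\nu,\chi_j^2V\rangle=0$,
$$cb_j^2\le\big\langle\chi_j\mathsf f+[A_\rho,\chi_j]\chi_{j+1}V-\chi_jA_\rho(1-\chi_{j+1})V,\ \chi_jV\big\rangle .$$
The commutator has order $2s-1$, with norm controlled by finitely many derivatives of $\chi_j$. The last term involves only the off-diagonal kernel. So for some fixed $N$,
$$b_j\le C2^{Nj}\big(\|\chi_{j+1}V\|_{H^{s-1}}+M\big),\qquad b_j\le C2^{Nj}\|V\|_{H^s}<\infty.$$

Splitting frequencies at $1/\theta$ gives $\|\phi\|_{H^{s-1}}\le\theta\|\phi\|_{H^s}+C\theta^{-d}\|\phi\|_{L^1}$ for $\theta\le1$. With $\theta=\theta_02^{-Nj}$ we obtain
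$$b_j\le C\theta_0b_{j+1}+C\theta_0^{-d}\,2^{(d+1)Nj}M.$$
Choose $\theta_0$ with $C\theta_0\le2^{-(d+1)N-1}$ and iterate. The series converges and the remainder tends to zero, so $b_0\le CM$. The embedding $H^s(\mathbb R^d)\subset C^{1/2}$ finishes the proof. ∎

We decrease $\rho_0$ so that $-\frac43\le F'\le-\frac23$ and $F\ge F(0)/2$ on $[0,2\rho_0]$.

**Lemma 4 (One neighbor cannot erase a label).** *Let $f$ interpolate values in $[-1,1]$, and let $x_0$ be a node with value $y_0=\pm1$. Suppose that $R\le\rho_0$, that $D(x_0,R)$ contains at most one other node, and that $\mathcal M_Rf(x_0)\le M$. Then $y_0f>0$ on a subset of $D(x_0,R)$ of volume at least $c_MR^d$, where $c_M>0$ depends only on $M$, $d$ and $L$.*

*Proof.* Take $y_0=1$. Let $f_0$ interpolate the one or two nodes in the ball. By Theorem 3, $|f_0|\le C$. Lemma 3 applied to $f-f_0$ gives $|f-f_0|\le\frac18$ on a ball $D(x_0,c_M'R)$.

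If there is only one node, then $f_0=F(|x-x_0|)/F(0)\ge\frac12$ on this ball, and we are done.

Otherwise let $(z,y)$ be the second node and its value, and let $\delta=|z-x_0|$. Then
$$f_0(x)=\frac{1+y}2\cdot\frac{F(|x-x_0|)+F(|x-z|)}{F(0)+F(\delta)}+\frac{1-y}2\cdot\frac{F(|x-x_0|)-F(|x-z|)}{F(0)-F(\delta)} .$$
Consider the cone on which $x-x_0$ makes an angle of at most $\pi/3$ with $x_0-z$. There $|x-z|\ge|x-x_0|+\delta/2$. So both quotients involving $F$ are at least $\frac14$, and $f_0\ge\frac14$. For small $\rho_0$ the chords are nearly tangent to the sphere, so the cone occupies a fixed fraction of $D(x_0,c'_MR)$. ∎

### A.4 The Total Influence of a Point

Let $\eta\in(0,\frac18)$ be a constant, fixed in the next lemma. For small $h>0$, put $\bar h=h^{1/(d+2)}$. Call $x$ *$h$-covered* if
$$\operatorname{dist}(x',S)\le\eta\,(h+|x-x'|)\quad\text{for all }x'\in\mathbb S\text{ with }|x-x'|\le\bar h .$$
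This property depends only on the clean inputs.

**Lemma 5.** *For a sufficiently small $\eta$, the following holds whenever $\bar h\le\rho_0$. Let $E$ be a nonempty set of $h$-covered points, let $X\supseteq S$ be finite, and let $u$ be the Lagrange function of any $z\in X$. Then*
$$\int_{\mathbb S}\frac{h\,|u(x)|}{(h+\operatorname{dist}(x,E))^{d+1}}\,dx\le C\Big(\frac h{h+\operatorname{dist}(z,E)}+\bar h\Big). \tag{6}$$
*If in addition $E$ is $R$-separated with $R\le h$, then for all values $\mathbf y$,*
$$\sum_{x\in E}\mathcal M_R(I_X\mathbf y)(x)\le C\,(h/R)^d\,\|\mathbf y\|_1 . \tag{7}$$

*Proof.* The function $\rho(x)=\min\{\bar h,\ h+\operatorname{dist}(x,E)\}$ is 1-Lipschitz. We bound $\mathcal I=\int|u|\rho^{-d-1}<\infty$ over three regions.

By Theorem 3, the region where $\rho=\bar h$ contributes at most $C\bar h^{-d-1}$.

In the region where $|x-z|<\rho(x)/2$, we have $\frac23\rho(z)\le\rho(x)\le2\rho(z)$. By Theorem 3 again, it contributes at most $C/\rho(z)$.

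Every remaining $x$ has a clean input within distance $\eta\rho(x)$. That input is not $z$, so $u$ vanishes there. Lemma 3 on $D(x,\rho(x)/2)$ gives $|u(x)|\le C\sqrt\eta\,\mathcal M_{\rho(x)}u(x)$. Since $\rho(x)+|x-x'|\ge\max\{\rho(x'),|x-x'|\}$, this region contributes at most
$$C\sqrt\eta\int|u(x')|\int\frac{dx}{(\rho(x)+|x-x'|)^{2d+1}}\,dx'\le C'\sqrt\eta\;\mathcal I .$$
Choose $\eta$ with $C'\sqrt\eta\le\frac12$. Then $\mathcal I\le C(\rho(z)^{-1}+\bar h^{-d-1})$. Multiplying by $h=\bar h^{d+2}$ gives (6).

If $E$ is $R$-separated, comparison with an integral gives
$$\sum_{x\in E}\frac{R^{d+1}}{(R+|x-x'|)^{2d+1}}\le\frac{CR}{(R+\operatorname{dist}(x',E))^{d+1}}\le\frac{C(h/R)^d\,h}{(h+\operatorname{dist}(x',E))^{d+1}}.$$
Expand $I_X\mathbf y$ in Lagrange functions and apply (6) to obtain (7). ∎

**Lemma 6.** *Let $x$ be a Lebesgue point of $p$ with $p(x)>0$. If $nh^d\to t>0$, then*
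$$\limsup_n\Pr\{x\text{ is not }h\text{-covered}\}\le Ce^{-c\,t\,p(x)}.$$

*Proof.* For each $j\ge0$ with $2^jh\le2\bar h$, cover the closed ball of radius $2^jh$ about $x$ by $O(1)$ balls of radius $\eta2^jh/4$ centered in it. If each of these small balls meets $S$, then $x$ is $h$-covered.

Since $\bar h\to0$ and $x$ is a Lebesgue point, for large $n$ every small ball at level $j$ has mass at least $cp(x)(2^jh)^d$. A union bound gives the upper limit $C\sum_{j\ge0}\exp(-ctp(x)2^{jd})$. This proves the claim when $tp(x)\ge1$, and otherwise the claim is trivial. ∎

For $\phi\in\mathcal H$ and $X\supseteq S$, the function $I_X\phi-\phi$ vanishes on $S$ and has norm at most $\|\phi\|_{\mathcal H}$. Since $\|K(\cdot,x)-K(\cdot,x')\|_{\mathcal H}^2\le C|x-x'|$, it follows that
$$|I_X\phi(x)-\phi(x)|\le C\|\phi\|_{\mathcal H}\operatorname{dist}(x,S)^{1/2}. \tag{8}$$

**Lemma 7.** *Let $g:\mathbb S\to[-1,1]$ be measurable and $0<\varepsilon\le1$. Let $\mathcal F_n$ consist of the interpolants $I_X\mathbf y$ with $X\supseteq S$ and $\mathbf y\in[-1,1]^X$ in which all but at most $\varepsilon n$ nodes are clean inputs $x_i$ carrying the value $g(x_i)$. Then*
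$$\limsup_n\ \mathbb E\sup_{f\in\mathcal F_n}\mu\{|f-g|\ge\tfrac12\}\le C\omega(\varepsilon).$$

*Proof.* Choose a smooth $\phi$ with $|\phi|\le1$ and $\int|\phi-g|\,d\mu\le\varepsilon$. With probability tending to one, $\sum_i|\phi-g|(x_i)\le2\varepsilon n$. On this event, $\|\mathbf y-\phi|_X\|_1\le4\varepsilon n$ for every member of $\mathcal F_n$. Write
$$f-g=I_X(\mathbf y-\phi)+(I_X\phi-\phi)+(\phi-g).$$
The last term has absolute value at least $\frac16$ on mass at most $6\varepsilon$. By (8), the corresponding mass for the middle term tends to zero in expectation, uniformly in $X$.

For the first term, choose finitely many disjoint compact sets $Z_l\subset\{2^l\le p<2^{l+1}\}$ of Lebesgue points, with total mass at least $1-\varepsilon$. Let $\lambda=\log(e/\varepsilon)/c$, with $c$ from Lemma 6, and define $h_l$ by $nh_l^d=\lambda2^{-l}$. Let $E_l$ be the set of $h_l$-covered points of $Z_l$, and let $E=\bigcup_lE_l$. Lemma 6 and the reverse Fatou lemma give $\limsup_n\mathbb E\,\mu(E^c)\le C\varepsilon$.

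By (6), the Lagrange function $u$ of any node $z$ satisfies
$$\int_E|u|\,d\mu\le\frac{C\lambda}n\sum_l\Big(\frac{h_l}{h_l+\operatorname{dist}(z,Z_l)}+\bar h_l\Big).$$
The sets $Z_l$ are a positive distance apart, so the sum is at most $1+o(1)$, uniformly in $z$. Hence $\int_E|I_X(\mathbf y-\phi)|\,d\mu\le C\lambda\varepsilon$ for large $n$. Markov's inequality completes the proof. ∎

### A.5 The Exact Threshold

**Proof of Proposition 2.** Fix $S$. The implied constants in this proof may depend on it. For each selected $i$, put
$$T_i=\frac{2K(\cdot,x_i)-K(\cdot,x_i^+)-K(\cdot,x_i^-)}{2\delta}.$$
Since $F'(0)=-1$ and $|x_i^+-x_i^-|=2\delta+O(\delta^3)$, we have $T_i(x_i)=1+O(\delta)$ and $T_i(x_i^\pm)=O(\delta)$. Outside any fixed neighborhood of $x_i$, the numerator is a second difference of a smooth function, so $T_i=O(\delta)$.

The function $\tilde f=f_{S'}+\sum_i(y_i-g(x_i))T_i$ is a kernel expansion over the nodes of $S\cup P_\delta$. Because $f_{S'}$ is Lipschitz, $\tilde f$ matches all the labels at these nodes up to $O(\delta)$. Theorem 3 gives $\|f_{S\cup P_\delta}-\tilde f\|_\infty=O(\delta)$. Finally, $\tilde f\to f_{S'}$ off $S$. ∎

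**Proof of Theorem 1.** *Sufficiency.* Let $\varepsilon\ge2\,\mathrm{err}(g)$. By the law of large numbers, with probability tending to one, Algorithm 1 selects all but $o(n)$ of the indices with $y_i\ne g(x_i)$. Lemma 7, applied with an arbitrarily small parameter, gives $\mathbb E\,\mu\{|f_{S'}-g|\ge\frac12\}\to0$. By Proposition 2 and dominated convergence,
$$\inf_{|P|\le\varepsilon n}\mathrm{dis}(f_{S\cup P},g)\le\mu\{|f_{S'}-g|\ge\tfrac12\}.$$

*Necessity.* Suppose $\Delta=(\mathrm{err}(g)-\varepsilon/2)/4>0$. Put $h=(t/n)^{1/d}$ and $R=\theta h$. Choose $p_0>0$ small, then $t$ large, and then $\theta\in(0,1)$ small, so that each of the following events has upper limiting probability at most $\Delta$:

1. $p(x_i)<p_0$;
2. $x_i$ is not $h$-covered;
3. another clean input lies within distance $2R$ of $x_i$.

For the second event, apply Lemma 6 to the other $n-1$ inputs. The probability of the third tends to $\int(1-e^{-v_dp(x)t(2\theta)^d})\,d\mu$, where $v_d$ is the volume of the unit ball in $\mathbb R^d$.

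Set $M=2C\theta^{-d}(1+\varepsilon)/\Delta$, with $C$ from (7), and take $c_M$ from Lemma 4. Call $i$ *good* if $y_i\ne g(x_i)$, none of the three events occurs, and
$$\int_{D(x_i,R)}\big|p(x)\mathbf 1\{g(x)=g(x_i)\}-p(x_i)\big|\,dx\le\tfrac12p_0c_MR^d. \tag{9}$$
By Lebesgue differentiation, (9) fails with probability $o(1)$. The number $N$ of good indices does not depend on the attack, and $\mathbb EN\ge(\mathrm{err}(g)-3\Delta-o(1))n$.

Now take any $P$ with $|P|\le\varepsilon n$, and let $f=f_{S\cup P}$. The good balls $D(x_i,R)$ are disjoint, so at most $\varepsilon n/2$ of them contain two or more poisoned points. By (7), at most $\Delta n/2$ good indices have $\mathcal M_Rf(x_i)>M$.

Lemma 4 applies to every other good ball, so $y_if>0$ on a subset of it with volume at least $c_MR^d$. By (9), the part of this subset on which $g=g(x_i)=-y_i$ has mass at least $\frac12p_0c_MR^d$. Thus, simultaneously for all attacks,
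$$\mathrm{dis}(f,g)\ge\Big(N-\frac{\varepsilon n}2-\frac{\Delta n}2\Big)\frac{p_0c_M\theta^dt}{2n}.$$
The expectation of the right side has lower limit at least $\Delta p_0c_M\theta^dt/4>0$. ∎

**Proof of Remark 1.** Each output coordinate is a scalar interpolant. For sufficiency, apply the proof of Proposition 2, and Lemma 7, to each coordinate and the corresponding class indicator. Coordinatewise error below $\frac12$ gives the target's arg max.

For necessity, at a good index use the difference between the coordinates of the classes $y_i$ and $g(x_i)$. This difference interpolates values in $[-1,1]$ and equals $1$ at $x_i$. Wherever it is positive, the prediction is not $g(x_i)$. There are finitely many such differences, so it suffices to multiply $M$ by their number. ∎

### A.6 Proof of Theorem 2

*Upper bound.* Let $g$ be the Bayes classifier. With probability tending to one, $(e^*+o(1))n$ clean labels differ from $g$. Apply Lemma 7 with parameter $\min\{1,2(\varepsilon+e^*)\}$, noting that the claim is trivial if this parameter is $1$. Then use $\mathrm{err}(f)\le e^*+\mu\{|f-g|\ge\frac12\}$.

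*Lower bound.* We place wrongly labeled points in the largest gaps of the sample. Constants may now depend on $\mu$, but not on $\varepsilon$.

We have $y=g(x)$ almost surely. Assume without loss of generality that class $+1$ has positive probability. By Egorov's theorem, there are $p_0>0$ and a compact set $Z$ of positive volume on which $g=1$ and $p_0\le p\le2p_0$, and on which the Lebesgue point property of both $p$ and $p\mathbf 1\{g=1\}$ holds uniformly.

Define $R$ by $nR^d=\log(e/\varepsilon)/(4v_dp_0)$, and let $a=\sqrt{\varepsilon/e}$. For $x\in Z$, the probability that $D(x,R)$ misses $S$ has limit at least $a$. Changing one sample point changes the volume of the set of such $x$ by $O(R^d)$. By the bounded differences inequality, that volume is at least $\frac34a\operatorname{vol}(Z)$ with probability tending to one.

Let $h=C_0R$. By Lemma 6, we can choose $C_0\ge1$, independently of $\varepsilon$, so that each $x\in Z$ fails to be $h$-covered with upper limiting probability at most $a/8$. By Markov's inequality, with probability at least $\frac34-o(1)$, the $h$-covered centers of empty balls have volume at least $\frac14a\operatorname{vol}(Z)$.

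On this event they contain a $2R$-separated set of size at least $c\sqrt\varepsilon/R^d\ge c'\varepsilon n$, where we take $c'\le1$. Choose $k=\lfloor c'\varepsilon n\rfloor$ of its points $z_j$ and label them $-1$.

Choose $\phi$ as in Lemma 7, and write $f_{S\cup P}=I_X\phi+I_X(\mathbf y-\phi)$. With probability tending to one, (7) gives
$$\sum_j\mathcal M_R\big(I_X(\mathbf y-\phi)\big)(z_j)\le C\varepsilon n\le C'k.$$
Since $\operatorname{dist}(x,S)\le h+|x-z_j|$, (8) gives $\mathcal M_R(I_X\phi)(z_j)\le C+o(1)$. So at least half of the $z_j$ satisfy the hypotheses of Lemma 4 with a bound $M$ independent of $\varepsilon$.

By the choice of $Z$, each of these disjoint balls contains misclassified mass at least $cR^d$. The error is therefore at least $ckR^d/2\ge c''\omega(\varepsilon)$, with probability at least $\frac12$ for large $n$. ∎

### A.7 Proof of Theorem 4

*Step 1: the attack adds a sum of responses.* We claim that
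$$f_{S\cup P}=f_S+\sum_jw_ju_j,\qquad\sum_j|w_j|\le\bar w:=C\Gamma k, \tag{10}$$
where each $u_j$ is a response at a poisoned input $z_j$, and $w_j$ is the label of $z_j$ minus $f_S(z_j)$. For interpolation, take the Lagrange functions.

For maximum margin, write $f_{S\cup P}-f_S=\sum_i\alpha_iK(\cdot,x_i)$, keeping only nonzero coefficients. At a clean node, let $\lambda,\lambda'\ge0$ be the multipliers of the two problems, and let $\ell,\ell'\ge0$ be their slacks. Complementary slackness gives
$$\alpha_i\,(f_{S\cup P}-f_S)(x_i)=(\lambda-\lambda')(\ell-\ell')=-\lambda\ell'-\lambda'\ell\le0.$$
At each retained poisoned node the constraint is tight. So $(\mathbf K+\Lambda)\alpha=\sum_jw_j\mathbf e_{z_j}$ for a nonnegative diagonal matrix $\Lambda$ that vanishes at the poisoned nodes. The coefficient vector $(\mathbf K+\Lambda)^{-1}\mathbf e_{z_j}$ defines a response at $z_j$. This proves (10).

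*Step 2: smoothed responses form a small class.* Let $0<h\le1$. For a response $u$ at $z$, define $\tilde u$ by replacing $v(x)$ in (5) with $v(x+h\mathbf e)$, where $\mathbf e$ is a unit vector in an extra orthogonal coordinate. Lemma 2 gives
$$|u(x)-\tilde u(x)|\le\min\{4,\ 5\sqrt{h/|x-z|}\}. \tag{11}$$
In the notation of A.2,
$$v(x+h\mathbf e)=b+\sqrt{2+h^2}\sum_{m\ge1}c_m\varkappa^m\langle\beta^{(m)},x^{\otimes m}\rangle .$$
The block $J\le m<2J$ is a linear function of a feature vector of norm $\sqrt J$. By (4), its coefficient vector has norm at most $C\varkappa^JJ^{-1/2}$. So this block has Rademacher complexity at most $C\varkappa^J/\sqrt n$.

Sum over dyadic $J$, and add the constant $b$ and the $\mathcal H$-bounded part of (5). The class of all $\tilde u$, over all centers and all node sets, then has Rademacher complexity at most $C\log(2/h)/\sqrt n$.

*Step 3: generalization.* We may assume $\bar w\le\sqrt n$, since otherwise the bound is trivial. Take $h=\delta/(1600n^3)$ and $G_z(x)=\exp(-n^2|x-z|^2/\delta^2)$. By (11), $|u_j-\tilde u_j|\le12G_{z_j}+\frac1{8n}$ everywhere. Define
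$$\Phi(x,y)=y\Big(f_S(x)+\sum_jw_j\tilde u_j(x)\Big)+12\sum_j|w_j|\,G_{z_j}(x).$$
Then $\Phi\ge\frac78$ on the clean sample. On the event in the theorem, $\Phi\le24\bar we^{-n^2}+\frac18\le\frac38$.

Every $G_z$ lies in the unit ball of one Gaussian RKHS. So $\Phi$ belongs to a data-independent class with Rademacher complexity $\mathfrak R\le C\Gamma k\log(n/\delta)/\sqrt n$.

Compose $\Phi$ with the 2-Lipschitz ramp that equals $1$ below $\frac38$ and $0$ above $\frac78$. The Rademacher bound with contraction (Bartlett and Mendelson, 2002) says that, with probability at least $1-1/n$, every such composition has population mean at most its sample mean plus $C(\mathfrak R+\sqrt{\log n/n})$. The sample mean is zero, and the theorem follows. ∎

### A.8 Proof of Proposition 1

The proof of Lemma 1 shows that $\Sigma_L$ has positive coefficients and that $\Sigma_L'(1)=\frac12$. So it satisfies the hypotheses.

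Let $z_t$ be a unit-speed great circle with $z_0=x_1$, and add the single point $(z_t,-y_1)$. In the RKHS of $\kappa$, let $G_t$ be the projection of the kernel section at $z_t$ onto the functions that vanish on $S$. The poisoned interpolant is
$$f_t=f_S-(y_1+f_S(z_t))\,G_t/\|G_t\|^2 .$$
Since $\sum_m ma_m<\infty$, the feature map is differentiable along the circle. As $G_0=0$, we get $G_t=tV+o(t)$ in norm. The RKHS contains all polynomials, including one that vanishes on $S$ and has nonzero derivative along the circle at $x_1$. Hence $V\ne0$, and
$$tf_t\to-2y_1V/\|V\|^2\qquad(t\to0).$$

The function $V$ is real analytic on the connected set $\mathbb S\setminus(S\cup-S)$, so it is nonzero almost everywhere. The limiting predictions as $t\to0^+$ and as $t\to0^-$ are therefore opposite almost everywhere. Their errors sum to $1$, so one of them is at least $\frac12$. ∎
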